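# What Inexact Dynamics Cost in Belief-Based Reward Learning: A Characterization for Every Finite POMDP

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much an inexact dynamics model can distort belief-based rewards in a finite POMDP. We assume neither mixing nor observability, and the true process need not be Markov. Model error is measured by the relative entropy between the true and modeled trajectory laws, latent states included. For each model and reward, we study the worst-case ratio of cumulative squared reward error to model error, over all priors and policies. Up to a factor $O(\log^2T)$ at horizon $T$, this ratio equals a conditional autocorrelation of the reward that measures only sensitivity to the prior. A factor of order $\log T$ is sometimes necessary. For the entire belief in total variation the logarithms disappear: over all horizons, the ratio lies between $\tau/8$ and $24\tau$, where $\tau$ is a detection time of the model. If the prior is exact and every kernel has $\chi^2$ error at most $\epsilon^2$, the expected belief error is $O(\epsilon\sqrt\tau)$ at every time. When the true model has $\tau=\infty$, the worst-case error does not vanish with $\epsilon$. For linear rewards and correctly specified Bradley–Terry preferences, we deduce reward-estimation and closed-loop bounds that are linear in $\epsilon$.

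## 1 Introduction

Preference-based reward learning fits a reward to comparisons between trajectories. When the state is hidden, the reward is averaged under a belief computed from a learned dynamics model. That model is slightly wrong at every step. Its errors pass through the Bayesian filter into the trajectory features, and from there into the learned reward.

Zolnouri and Cayci (2026) analyzed this pipeline for log-linear POMDPs. Their central result bounds the belief error uniformly in time under the condition
$$\alpha=(1-\kappa_P)(4-3\kappa_\Phi)<1,$$
where $\kappa_P$ and $\kappa_\Phi$ are the Dobrushin coefficients of the transition and observation kernels. This is stronger than the condition of McDonald and Yüksel (2020) for forgetting a wrong prior, and they attribute the difference to the recurrence of model error. They leave weaker stability conditions and closed-loop guarantees open.

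The condition excludes much of what motivates the problem. A user's goal persists through a conversation, so $\kappa_P$ is small, and the user's messages are informative, so $\kappa_\Phi$ is small too. Some latent traits may never be revealed, but may also have no bearing on the reward. Real users also do not follow any model in the learner's class.

We therefore ask which property of a model and a reward decides whether model errors accumulate. The answer is that, up to logarithms, **errors made at every step cost no more than an error of the same total size made once, in the prior.**

**Contributions.** All spaces are finite, and worst cases range over priors and policies.

- **A characterization for each reward.** Sensitivity to arbitrary model error equals sensitivity to an infinitesimal prior error, up to a factor $O(\log^2T)$ (Theorem 4.1). The filter need not be stable. One logarithm is sometimes necessary (Proposition 4.2).
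- **A characterization for the entire belief.** In total variation, both sensitivities are within universal constants of a detection time $\tau$ (Theorem 4.3).
- **A necessary and sufficient condition for time-uniform stability.** With an exact prior and per-step $\chi^2$ error $\epsilon^2$, the belief error is $O(\epsilon\sqrt\tau)$ at all times. Our lower bounds match this rate up to the square root of the number of states (Theorem 4.5 and Corollary 4.6).
- **Reward learning without mixing.** For linear rewards and correctly specified preferences, we obtain upper bounds on the Bradley–Terry estimation error and on the value error of every policy (Section 5).

**Organization.** Section 2 discusses earlier work and Section 3 gives the definitions. Sections 4 and 5 state the results on beliefs and on reward learning. Section 6 discusses limitations. All proofs are in the appendices.

## 2 Related Work

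Time-uniform bounds for misspecified filters are usually derived from contraction. Chigansky and van Handel (2007) treat finite-state signals whose transition rates are all positive. Other sufficient conditions appear in Kleptsyna and Veretennikov (2015), Cohen and Fausti (2023), González et al. (2026), and Del Moral and Gerber (2026). We know of no earlier two-sided bound that holds for every model, or for an individual reward.

Relative entropy was applied to filtering error by Boyen and Koller (1998) and Clark et al. (1999). The closest predecessor of Theorem 4.3 is Even-Dar et al. (2007), who telescope relative entropy to bound the time-averaged error of an inexact model under one-step observability. Our proof of that theorem extends their argument by also using the entropy lost to mixing. The resulting inequality is a filtering analogue of the transportation inequality of Marton (1996).

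Forgetting of the prior is better understood. For finite-state signals observed in white noise it is equivalent to detectability (van Handel, 2009), and our detection time is a quantitative relative of that notion. Chigansky and van Handel (2010) settle the ergodic case with degenerate observations, and Mehta (2026) develops a duality approach. Golowich et al. (2022) prove exponential forgetting under observability. We borrow their idea of a square-root potential in Appendix D.

Our analysis of the Bradley–Terry estimator follows Zhu et al. (2023) and Zolnouri and Cayci (2026). The new input is the bound on the belief error.

## 3 Setup and Preliminaries

### 3.1 Models, true processes and beliefs

Let $\mathbb S$, $\mathbb A$ and $\mathbb O$ be finite sets of states, actions and observations, with $|\mathbb S|\ge2$. A *model* is a kernel $M(o,s'\mid s,a)$. We write $M=(P,\Phi)$ when it has the usual form $P(s'\mid s,a)\Phi(o\mid s')$.

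Step $0$ of a trajectory is $s_0$, and step $t\ge1$ is $(a_{t-1},o_t,s_t)$. The history is $H_t=(a_0,o_1,\dots,a_{t-1},o_t)$. A policy $\pi$ may be randomized and may depend on the whole history. The learned model $M$, a prior $\nu$ and a policy $\pi$ determine a trajectory law $\mathbb Q=\mathbb Q^\pi_\nu$.

The *true process* is an arbitrary law $\mathbb P$ of steps $0,\dots,T$. The true belief, the computed belief and the model error are
$$b_t=\mathbb P(s_t\in\cdot\mid H_t),\qquad \hat b_t=\mathbb Q(s_t\in\cdot\mid H_t),\qquad D=\mathrm{KL}(\mathbb P\,\|\,\mathbb Q).$$
Thus $\hat b_t$ is the output of the Bayesian filter of $M$. It is defined $\mathbb P$-almost surely when $D<\infty$.

For example, let $\mathbb P$ come from a model $M^\star$ with the same prior and policy. If $\mathrm{KL}(M^\star(\cdot\mid s,a)\,\|\,M(\cdot\mid s,a))\le\epsilon^2$ for all $(s,a)$, then $D\le T\epsilon^2$.

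We measure belief error in a seminorm $\|\cdot\|$ on $\mathbb R^{\mathbb S}$. For a reward $r$, the two cases of interest are
$$\|z\|_r=\max_a\Big|\sum_s z(s)r(s,a)\Big|,\qquad \|z\|_{\rm TV}=\tfrac12\|z\|_1.$$

### 3.2 Three measures of sensitivity

**Definition 3.1 (Mismatch constant).** $\mathsf C_T$ is the smallest constant such that
$$\sum_{t=0}^T\mathbb E_{\mathbb P}\|b_t-\hat b_t\|^2\le \mathsf C_T\,D$$
for every prior, every policy and every true process with $D<\infty$.

**Definition 3.2 (Memory).** For $g:\mathbb S\to\mathbb R$, let $c^g_t$ be the vector with entries $c_t^g(s)=\operatorname{Cov}_{\mathbb Q}(g(s_0),\mathbf 1\{s_t=s\}\mid H_t)$. Set
$$\mathsf m_T=\sup\Big\{\sum_{t=0}^T\mathbb E_{\mathbb Q}\|c^g_t\|^2\ :\ \nu,\ \pi,\ g\text{ with }\operatorname{Var}_\nu g\le1\Big\}.$$

In the seminorm $\|\cdot\|_r$, the memory sums squared conditional covariances between the initial state and later rewards. We write $\mathsf C_\infty$ and $\mathsf m_\infty$ for the suprema over $T$.

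**Definition 3.3 (Detection time).** For two priors and a policy, let $\operatorname{gap}_m$ be the total variation distance between the two laws of $(H_m,s_m)$, minus the distance between the two laws of $H_m$. Let $\eta(m)$ be its supremum over priors and policies, and put
$$\tau(M)=\inf\{m\ge1:\eta(m)\le1/2\}.$$

The gap is the part of an initial difference that is still present in the state but has not been revealed by the history.

## 4 Sensitivity of Beliefs to Model Mismatch

### 4.1 A single reward

**Theorem 4.1.** For every model, seminorm and horizon $T$,
$$2\,\mathsf m_T\ \le\ \mathsf C_T\ \le\ 16\,\lceil\log_2(T+2)\rceil^2\,\mathsf m_T.$$

*Proof sketch.* The memory describes infinitesimally close priors and data drawn from the model. An integral identity extends it to arbitrary pairs of priors, with histories weighted by the geometric mean of their two likelihoods. Under these weights, the cumulative disagreement of the two filters has an exponential moment. This allows us to feed the filters arbitrary data at a cost linear in relative entropy. A dyadic decomposition then writes $b_t-\hat b_t$ as a sum of logarithmically many such disagreements. See Appendix B.

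**Remark (No stability is required).** Append to any model a frozen, unobserved coordinate that the reward ignores. The filter now never forgets its prior, but $\mathsf m_T$ is unchanged. The memory also depends only on the learned model and the reward. The true process enters only through $D$.

**Proposition 4.2.** For each $J\ge1$ there are a model and a reward with $|r|\le2$ such that, at horizon $T=3^J$ and in the seminorm $\|\cdot\|_r$, we have $\mathsf m_T=O(J)$ and $\mathsf C_T\ge J^2/2$.

### 4.2 The entire belief

**Theorem 4.3.** In total variation, every model satisfies
$$\frac\tau8\ \le\ 2\,\mathsf m_\infty\ \le\ \mathsf C_\infty\ \le\ \inf_{m\ge1}\frac{6m}{(1-\eta(m))^2}\ \le\ 24\,\tau.$$

*Proof sketch.* Over $\tau$ steps, a constant fraction of any belief error is either revealed by the observations or erased by the dynamics. Both effects consume relative entropy, and the total supply is $D$. See Appendix C.

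Mixing and observability each give a short detection time. Let
$$\kappa_P=\min_{a,s,s'}\sum_x\min\{P(x\mid s,a),P(x\mid s',a)\}.$$
Call $\Phi$ *$\gamma$-observable* if $\|z\Phi\|_1\ge\gamma\|z\|_1$ for every zero-sum row vector $z$.

**Corollary 4.4.** Let $M=(P,\Phi)$. Then $\tau\le4/\kappa_P$, whatever the observations. If $\Phi$ is $\gamma$-observable, then $\tau\le48/\gamma^2$, whatever the transitions.

### 4.3 Error at a fixed time

In this subsection the true process comes from a model $M^\star$ with the same prior and policy as $M$, and
$$\chi^2\big(M^\star(\cdot\mid s,a)\,\|\,M(\cdot\mid s,a)\big)\le\epsilon^2\qquad\text{for all }(s,a).\tag{1}$$

**Theorem 4.5.**

(a) There is a universal constant $C$ such that (1) implies, for every prior and policy,
$$\sup_t\ \mathbb E\|b_t-\hat b_t\|_{\rm TV}\le C\epsilon\sqrt{\min\{\tau(M),\tau(M^\star)\}}.$$

(b) Let $M^\star=(P,\Phi)$ and $4|\mathbb S|\le m<\tau(M^\star)$. Some strictly positive model $(\tilde P,\tilde\Phi)$ satisfies (1) with $\epsilon^2=12|\mathbb S|/m$ and has $\mathbb E\|b_m-\hat b_m\|_{\rm TV}\ge1/6$, for some policy and some prior of full support.

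(c) Let $M^\star=(P,\Phi)$ and $1\le m<\tau(M^\star)$. Append an independent fair sign $\xi$ to each observation, which leaves $\tau$ unchanged. Let the learner use $P$ and the observation kernel
$$\Phi_\vartheta(o,\xi\mid s)=\Phi(o\mid s)\,\frac{e^{\vartheta\xi f(s)}}{2\cosh\vartheta}.$$
For some $f:\mathbb S\to\{\pm1\}$, some policy and some prior of full support,
$$\lim_{\vartheta\to0}\frac{\mathbb E\|b_m-\hat b_m\|_{\rm TV}}{|\vartheta|}\ge\frac18\sqrt{\frac m{|\mathbb S|}}.$$

In part (c), the only mistake is a small log-linear weight on an irrelevant feature.

**Corollary 4.6.** For $M^\star=(P,\Phi)$, let $\omega(\epsilon)$ be the supremum of $\mathbb E\|b_t-\hat b_t\|_{\rm TV}$ over times, priors, policies and models satisfying (1).

1. If $\tau(M^\star)<\infty$, then $\omega(\epsilon)\le C\epsilon\sqrt{\tau(M^\star)}$.
2. If $\tau(M^\star)=\infty$, then $\omega(\epsilon)\ge1/6$ for all $\epsilon>0$.

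The second case occurs exactly when, under some policy, two priors give the same law of histories and their beliefs almost surely have disjoint supports at every time.

**Remark (Comparison with the Dobrushin bound).** Consider log-linear kernels with feature bound $B$ and parameter errors $\delta(\theta),\delta(w)$, and put $x=2B(\delta(\theta)+\delta(w))$. Then $|\log(M^\star/M)|\le x$, so (1) holds with $\epsilon=e^x-1$. The belief error is therefore $O(x\sqrt\tau)$, which is $O(x/\sqrt{\kappa_P})$. The time-uniform bound of Zolnouri and Cayci is of order $x/(1-\alpha)\ge x/\kappa_P$ and requires $\alpha<1$. Our constant $C$ is large, so their explicit bound is numerically better when $\alpha$ is small.

## 5 Reward Learning from Preferences with an Inexact Model

We use the preference model and estimator of Zolnouri and Cayci. The learned model and prior are fixed, for instance by fitting them on separate data.

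**Assumption 5.1.**

1. The reward is $r(s,a)=\phi_r(s,a)^\top\mu^\star$, where $\|\phi_r\|_2\le B_r$ and $\|\mu^\star\|_2\le r_\mu$. Put $R=B_rr_\mu$.
2. There are $N$ pairs of trajectories, and the law of each trajectory has model error at most $D$.
3. Let $\phi_i$ be the difference of $\sum_{t<T}\sum_sb_t(s)\phi_r(s,a_t)$ between the two trajectories of pair $i$. Given all histories, the labels are independent Bernoulli variables with means $\sigma(\phi_i^\top\mu^\star)$, where $\sigma$ is the logistic function.

Define $\tilde\phi_i$ in the same way from $\hat b_t$. Let $\tilde\mu$ maximize the Bradley–Terry likelihood with features $\tilde\phi_i$ over $\|\mu\|_2\le r_\mu$. Put $\tilde\Sigma=N^{-1}\sum_i\tilde\phi_i\tilde\phi_i^\top$ and $\rho=\sigma'(2TR)$.

In this section $\mathsf C_T$ and $\mathsf m_T$ refer to $\|\cdot\|_r$. Since $\|z\|_r\le2R\|z\|_{\rm TV}$, Theorems 4.1 and 4.3 give
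$$\mathsf C_T\le\min\big\{16\lceil\log_2(T+2)\rceil^2\,\mathsf m_T,\ 96R^2\tau\big\}.$$

**Theorem 5.2.** Under Assumption 5.1,
$$\mathbb E\|\tilde\mu-\mu^\star\|^2_{\tilde\Sigma}\le\frac1{\rho^2}\Big(\frac dN+T\,\mathsf C_T\,D\Big),$$
where $d$ is the dimension of $\mu^\star$.

If returns are normalized so that $TR\le1$, and $D\le T\epsilon^2$, the root-mean-square error is
$$O\big(\sqrt{d/N}+\epsilon\sqrt\tau\big)$$
at every horizon. The mismatch term is linear in $\epsilon$, whereas that of Zolnouri and Cayci scales as the square root of the belief error. For log-linear models and a fixed action sequence, $D$ equals $\frac12\|\Theta-\Theta^\star\|^2_{\Sigma_\star}$ to second order. This is the complete-data norm in which they analyze EM.

**Corollary 5.3 (Closed loop).** Suppose the prior is exact and $\mathrm{KL}(M^\star(\cdot\mid s,a)\,\|\,M(\cdot\mid s,a))\le\epsilon^2$ for all $(s,a)$. For any reward estimate $\tilde r$ and every policy run in $M^\star$,
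$$\Big|\mathbb E\sum_{t<T}\sum_s\hat b_t(s)\tilde r(s,a_t)-\mathbb E\sum_{t<T}r(s_t,a_t)\Big|\le T\big(\|\tilde r-r\|_\infty+\epsilon\sqrt{\mathsf C_T}\big).$$
A policy that maximizes the learned belief-based return in the true environment is therefore suboptimal by at most twice this amount.

## 6 Conclusion

For a finite POMDP, the worst-case effect of model error on a belief-based reward is determined, up to logarithms, by how long the reward remembers the prior. For the entire belief, it is determined up to constants by the detection time.

Several limitations remain. The optimal loss in Theorem 4.1 lies between $\log T$ and $\log^2T$, and the lower bounds in Theorem 4.5 lose a factor $\sqrt{|\mathbb S|}$. A particular prior or policy may behave better than the worst case. The error $D$ involves latent states, so controlling it from unlabeled data needs a separate identifiability argument. Section 5 gives upper bounds only.

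## Appendix A: Notation and Standard Tools

For a nonnegative vector $u$, write $|u|$ for its mass and $\bar u=u/|u|$. Terms that involve a vector of mass zero are omitted. For a history $h$ of length $t$, put
$$\nu M_h=\mathbb Q^\pi_\nu(H_t=h,\ s_t=\cdot).$$
This vector is linear in $\nu$. The continuation of a policy after a history is again a policy, so the definitions of Section 3.2 apply from any intermediate time.

Let $\mathrm{BC}(p,q)=\sum\sqrt{pq}$. We use Pinsker's inequality and
$$\|p-q\|_{\rm TV}^2\le2(1-\mathrm{BC}(p,q))\le\mathrm{KL}(p\|q)\le\chi^2(p\|q).\tag{2}$$
We also use Khintchine's inequality for $n$ independent fair signs (Szarek, 1976):
$$\mathbb E\Big|\sum_i\xi_ix_i\Big|\ge\frac{\|x\|_2}{\sqrt2}\ge\frac{\|x\|_1}{\sqrt{2n}}.\tag{3}$$

**Per-step errors.** Let $\ell_t$ be the $\mathbb P$-expected relative entropy between the conditional laws of step $t$, given all earlier steps, under $\mathbb P$ and $\mathbb Q$. By the chain rule, $D=\sum_{t=0}^T\ell_t$.

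**Windows.** Fix $t_0\le t_1$ and condition on $H_{t_0}$. Let $\mathsf P$ be the true law of $s_{t_0}$ together with steps $t_0+1,\dots,t_1$. Let $\mathsf Q^p$ be the corresponding law under the model when $s_{t_0}\sim p$. Then
$$\mathrm{KL}(\mathsf P\|\mathsf Q^p)=\mathrm{KL}(b_{t_0}\|p)+e,\qquad \mathbb E\,e\le\ell_{t_0+1}+\dots+\ell_{t_1},\tag{4}$$
where $e=\mathrm{KL}(\mathsf P\|\mathsf Q^{b_{t_0}})$. The identity is the chain rule. For the inequality, the model's future depends on the past only through $(s_{t_0},H_{t_0})$. By convexity, conditioning on the entire past can only increase the expected relative entropy, and doing so gives the stated sum.

**Hybrids.** Let $\mathbb P^{(i)}$ draw steps $0,\dots,i-1$ from $\mathbb P$, and later steps from the policy and kernel that define $\mathbb Q$. Set $\mathbb P^{(0)}=\mathbb Q$. Write $b^{(i)}_t$ for the belief under $\mathbb P^{(i)}$, so that $b_t^{(0)}=\hat b_t$ and $b^{(t+1)}_t=b_t$. When $D<\infty$ we have $\mathbb P\ll\mathbb P^{(i)}$, so these beliefs are defined $\mathbb P$-almost surely.

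## Appendix B: Proofs of Theorem 4.1 and Proposition 4.2

Fix a policy and two priors $\nu,\nu'$. Put
$$u_h=\nu M_h,\qquad v_h=\nu'M_h,\qquad G(h)=\sqrt{|u_h||v_h|},\qquad\Delta(h)=\|\bar u_h-\bar v_h\|.$$

The first lemma integrates a variance inequality along mixtures, a device used for contraction coefficients by Choi et al. (1994).

**Lemma B.1.** Summing over all histories of length at most $T$,
$$\sum_hG(h)\Delta(h)^2\le8\,\mathsf m_T\,(1-\mathrm{BC}(\nu,\nu')).$$

*Proof.* Fix $c>0$. Let $Z$ be Bernoulli with mean $1/(1+c)$. Draw $s_0$ from $\nu$ if $Z=1$ and from $\nu'$ otherwise, and run the model. Put $g(s)=\mathbb E[Z\mid s_0=s]$.

Write $x=|u_h|$ and $y=|v_h|$. The history $h$ has probability $(x+cy)/(1+c)$. Given $s_0$, the trajectory is independent of $Z$, so we may replace $g(s_0)$ by $Z$ in the covariance. On $\{H_t=h\}$ this gives
$$c^g_t=\frac{cxy}{(x+cy)^2}\,(\bar u_h-\bar v_h).$$
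Also $\operatorname{Var}g=\operatorname{Var}Z-\mathbb E\operatorname{Var}(Z\mid s_0)$. Definition 3.2, multiplied by $1+c$, therefore yields
$$\sum_h\frac{(cxy)^2}{(x+cy)^3}\,\Delta(h)^2\le\mathsf m_T\Big[\frac c{1+c}-\sum_s\frac{c\,\nu(s)\nu'(s)}{\nu(s)+c\,\nu'(s)}\Big].$$
Integrate against $c^{-3/2}dc$ over $(0,\infty)$. The substitution $c=xw/y$ gives the beta integrals
$$\int_0^\infty\frac{cxy}{x+cy}\,\frac{dc}{c^{3/2}}=\pi\sqrt{xy},\qquad\int_0^\infty\frac{(cxy)^2}{(x+cy)^3}\,\frac{dc}{c^{3/2}}=\frac\pi8\sqrt{xy},$$
which prove the claim. ∎

The second lemma uses the exponential moment argument of Khas'minskii (1959).

**Lemma B.2.** Let $n\le T$, and let $\mathsf Q,\mathsf Q'$ be the model's laws of $H_n$ from $\nu,\nu'$. For any law $\mathsf R$ of $H_n$ such that the three divergences below are finite,
$$\mathbb E_{\mathsf R}\sum_{t=0}^n\Delta(H_t)^2\le8\,\mathsf m_T\big[\mathrm{KL}(\mathsf R\|\mathsf Q)+\mathrm{KL}(\mathsf R\|\mathsf Q')+\mathrm{KL}(\nu\|\nu')\big].$$

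*Proof.* If $\mathsf m_T=0$, Lemma B.1 shows that the left side vanishes. Otherwise put $X(h)=\Delta(h)^2/(16\mathsf m_T)$ and $\zeta=1-\mathrm{BC}(\nu,\nu')$. Write $h'\succeq h$ if $h'$ has length at most $n$ and equals or extends $h$.

Apply Lemma B.1 after the history $h$, with priors $\bar u_h$ and $\bar v_h$. It gives
$$\sum_{h'\succeq h}G(h')X(h')\le\tfrac12G(h).\tag{5}$$
For the empty history, the right side improves to $\zeta/2$. By Cauchy–Schwarz, the sum of $G$ over all extensions of $h$ to a fixed length is at most $G(h)$.

For $h$ of length $n$, let $S(h)$ be the sum of $X$ over the prefixes of $h$, including $h$. Expanding the power gives, for $k\ge1$,
$$\sum_{h\text{ of length }n}G(h)\frac{S(h)^k}{k!}\le\sum_{h_1\preceq\dots\preceq h_k}G(h_k)X(h_1)\cdots X(h_k)\le2^{-k}\zeta.$$
The last step applies (5) successively to $h_k,\dots,h_1$. Hence $\sum_hG(h)e^{S(h)}\le1+\zeta$.

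By Jensen's inequality,
$$\mathbb E_{\mathsf R}S\le\mathbb E_{\mathsf R}\log\frac{\mathsf R}{G}+\log(1+\zeta)\le\tfrac12\mathrm{KL}(\mathsf R\|\mathsf Q)+\tfrac12\mathrm{KL}(\mathsf R\|\mathsf Q')+\zeta.$$
Finally, $2\zeta\le\mathrm{KL}(\nu\|\nu')$ by (2). ∎

**Upper bound in Theorem 4.1.** We use a Rademacher–Menshov decomposition. Let $L=\lceil\log_2(T+2)\rceil$. For $1\le i\le T+1$, let $w(i)$ be the largest power of two dividing $i$.

Starting from $t+1$, the map $i\mapsto i-w(i)$ reaches $0$ in at most $L$ steps. It visits $i$ exactly when $i\le t+1<i+w(i)$. Telescoping and applying Cauchy–Schwarz,
$$\sum_{t=0}^T\|b_t-\hat b_t\|^2\le L\sum_{i=1}^{T+1}A_i,\qquad A_i=\sum_{t=t_0}^{t_1}\big\|b_t^{(i)}-b_t^{(i-w(i))}\big\|^2,$$
where $t_0=i-1$ and $t_1=\min\{i+w(i)-2,\,T\}$.

From time $t_0$ on, both beliefs in $A_i$ follow the filter of $M$. They start from $b_{t_0}$ and from $p=b_{t_0}^{(i-w(i))}$. Put $K=\mathrm{KL}(b_{t_0}\|p)$. The chain rule and data processing give
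$$\mathbb EK\le\ell_{i-w(i)}+\dots+\ell_{i-1}.$$

Condition on $H_{t_0}$ and apply Lemma B.2, taking $\mathsf R$ to be the true law of the history in the window. By (4) and data processing, the three divergences are at most $e$, $e+K$ and $K$. Therefore
$$\mathbb EA_i\le16\,\mathsf m_T\sum_{t=i-w(i)}^{t_1}\ell_t.$$
For each of the $L$ possible values of $w(i)$, the intervals $[\,i-w(i),\,i+w(i))$ are disjoint. Thus $\sum_i\mathbb EA_i\le16L\,\mathsf m_TD$, as required.

**Lower bound in Theorem 4.1.** Take $g$ with mean $0$ and variance $1$ under $\nu$, and let $\mathbb P=(1+\beta g(s_0))\,\mathbb Q$. As $\beta\to0$,
$$D=\frac{\beta^2}2+O(\beta^3),\qquad b_t-\hat b_t=\frac{\beta\,c_t^g}{1+\beta\,\mathbb E_{\mathbb Q}[g(s_0)\mid H_t]}.$$
Hence $\mathsf C_T\ge2\sum_t\mathbb E_{\mathbb Q}\|c^g_t\|^2$. Take the supremum over $\nu$, $\pi$ and $g$. ∎

**Proof of Proposition 4.2.** Use one action and one observation. The state stores the latest $n=3^J$ terms of a sequence of independent fair signs. Let $\mathrm{Maj}_j$ be the majority of the latest $3^j$ signs, and set
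$$r=\sum_{j=1}^J3^{-j/2}\,\mathrm{Maj}_j.$$

At time $t$, every term with $3^j\le t$ has conditional mean zero given $s_0$. So $|\mathbb E[r(s_t)\mid s_0]|\le3/\sqrt{t+1}$, and this mean vanishes for $t\ge n$. By Cauchy–Schwarz, $\mathsf m_T\le9\sum_{t<n}1/(t+1)=O(J)$.

Now take the uniform prior and $T=n$. Under $\mathbb P$, let all $2n$ signs be independent with mean $\beta$. Then $D\sim n\beta^2$ as $\beta\to0$. The derivative of $\mathbb E\,\mathrm{Maj}_j$ at $\beta=0$ is $\mathbb E|\xi_1+\dots+\xi_{3^j}|$, which is at least $\sqrt{3^j/2}$ by (3). At each time, the reward error is therefore at least $(1-o(1))J|\beta|/\sqrt2$. This gives $\mathsf C_T\ge J^2/2$. ∎

## Appendix C: Proofs of Theorem 4.3 and Corollary 4.4

In this appendix and the next, the seminorm is total variation. We use two properties of the gap.

- It is nonincreasing in time. By data processing, the distance between the laws of $(H_t,s_t)$ cannot increase, and the distance between the laws of $H_t$ cannot decrease.
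- It satisfies $\operatorname{gap}_m\le\eta(m)\|\nu-\nu'\|_{\rm TV}$. Indeed, both distances are homogeneous in $\nu-\nu'$, which is $\|\nu-\nu'\|_{\rm TV}$ times a difference of two priors.

**Lower bound.** Let a fair sign $Z$ choose between priors $\nu$ and $\nu'$, and put $g=\mathbb E[Z\mid s_0]$. Then $\operatorname{Var}g\le1$. With $z_h=(\nu-\nu')M_h/2$, we have on $\{H_t=h\}$
$$\mathbb Q(H_t=h)\,c^g_t=z_h-\Big(\sum_sz_h(s)\Big)\hat b_t.$$
The triangle inequality gives
$$\mathbb E\|c^g_t\|_1\ge\sum_h\Big(\|z_h\|_1-\Big|\sum_sz_h(s)\Big|\Big)=\operatorname{gap}_t.\tag{6}$$
By Jensen's inequality and monotonicity of the gap,
$$\mathsf m_\infty\ge(m+1)\,\eta(m)^2/4\qquad\text{for all }m\ge0.\tag{7}$$
Since $\eta(m)>1/2$ for $0\le m<\tau$, we get $\mathsf m_\infty\ge\tau/16$. Theorem 4.1 gives $2\mathsf m_\infty\le\mathsf C_\infty$.

**Upper bound.** Fix $m$ with $\eta=\eta(m)<1$. Extend $\mathbb P$ beyond $T$ using the model, so that $\ell_t=0$ for $t>T$. Put $d_t=\mathbb E\,\mathrm{KL}(b_t\|\hat b_t)$.

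Consider the window from $t$ to $t+m$, conditionally on $H_t$. Let $Y$ be the history in the window, and write
$$\mathsf Q=\mathsf Q^{\hat b_t},\qquad\mathsf R=\mathsf Q^{b_t},\qquad\delta_t=\|b_t-\hat b_t\|_{\rm TV}.$$
Expand $\mathrm{KL}(\mathsf P\|\mathsf Q)$ by the chain rule, revealing first $Y$, then $s_{t+m}$, then the remaining states. Call the first and third terms $A$ and $B$. The second has expectation $d_{t+m}$. By (4),
$$\mathbb E(A+B)=d_t-d_{t+m}+\mathbb Ee.\tag{8}$$

Let $W=(Y,s_{t+m})$, and denote marginals by subscripts. Pinsker's inequality and the second property of the gap give
$$\begin{aligned}
\delta_t\le\|\mathsf P-\mathsf Q\|_{\rm TV}&\le\|\mathsf P_W-\mathsf Q_W\|_{\rm TV}+\sqrt{B/2}\\
&\le\|\mathsf R_W-\mathsf Q_W\|_{\rm TV}+\sqrt{e/2}+\sqrt{B/2}\\
&\le\eta\,\delta_t+\|\mathsf R_Y-\mathsf Q_Y\|_{\rm TV}+\sqrt{e/2}+\sqrt{B/2}\\
&\le\eta\,\delta_t+\sqrt{A/2}+2\sqrt{e/2}+\sqrt{B/2}.
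\end{aligned}$$
By Cauchy–Schwarz, $(1-\eta)^2\delta_t^2\le2(A+B+2e)$. With (4) and (8), this becomes
$$(1-\eta)^2\,\mathbb E\delta_t^2\le2(d_t-d_{t+m})+6(\ell_{t+1}+\dots+\ell_{t+m}).$$
Sum over $t=j,j+m,j+2m,\dots$. Since $d_j\le\ell_0+\dots+\ell_j$, the total is at most $6D$. Summing over $0\le j<m$ gives $\mathsf C_\infty\le6m/(1-\eta)^2$. The choice $m=\tau$ gives $24\tau$. ∎

**Proof of Corollary 4.4.** If $\Phi$ is $\gamma$-observable, then $\eta(1)\le1-\gamma$, and Theorem 4.3 gives $\tau\le48/\gamma^2$.

For the other bound we use the following result of Cohen et al. (1993). If $X'$ is drawn from $X$ through a kernel whose rows overlap pairwise by at least $\kappa$, then
$$\operatorname{Var}\mathbb E[\psi(X)\mid X']\le(1-\kappa)\operatorname{Var}\psi(X).$$
Let $\operatorname{Var}_\nu g\le1$, $\psi_t=\mathbb E[g(s_0)\mid s_t,H_t]$ and $v_t=\mathbb E\operatorname{Var}(\psi_t\mid H_t)$. The next observation depends only on the next state, so $\psi_{t+1}=\mathbb E[\psi_t\mid s_{t+1},H_t,a_t]$. Apply the cited result given $(H_t,a_t)$. Conditioning further on $o_{t+1}$ can only reduce the expected variance, so $v_{t+1}\le(1-\kappa_P)v_t$.

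Since $\mathbb E\|c_t^g\|_1^2\le v_t$, we obtain $\mathsf m_\infty\le1/(4\kappa_P)$, and hence $\tau\le4/\kappa_P$. ∎

## Appendix D: Proofs of Theorem 4.5 and Corollary 4.6

For nonnegative vectors, put $V(u,v)=\big(|u||v|\,\|\bar u-\bar v\|_{\rm TV}\big)^{1/2}$.

**Lemma D.1.** Suppose $\tau(M)<\infty$ and let $n=96\cdot8^4\,\tau(M)$. For every policy and all nonnegative $u,v$,
$$\sum_{h\text{ of length }n}V(uM_h,vM_h)\le\tfrac12V(u,v).$$

*Proof.* Let $\beta(k)$ be the supremum of $\sum_hV(\nu M_h,\nu'M_h)$ over priors and policies, with $h$ of length $k$. By Cauchy–Schwarz, $\beta(k)\le1$.

The map $u\wedge v=(\sum_sv(s))\,u-(\sum_su(s))\,v$ is bilinear and antisymmetric, and $V(u,v)^2=\|u\wedge v\|_{\rm TV}$. Write $\nu-\nu'=\theta(p-q)$, where $\theta=\|\nu-\nu'\|_{\rm TV}$ and $p,q$ are priors. Then
$$\nu M_h\wedge\nu'M_h=\theta\,(pM_h\wedge\nu'M_h-qM_h\wedge\nu'M_h).$$
Taking norms and square roots, and using homogeneity, gives
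$$\sum_{h\text{ of length }k}V(uM_h,vM_h)\le2\beta(k)\,V(u,v).\tag{9}$$

Fix two priors and a policy. Since $\mathsf m_\infty\le12\tau$, Lemma B.1 gives a length $t<n$ at which $\sum_hG\Delta^2\le96\tau/n=8^{-4}$. At that length, Hölder's inequality gives $\sum_hG\Delta^{1/2}\le1/8$. By (9), the remaining $n-t$ steps at most double this sum. Hence $\beta(n)\le1/4$, and (9) completes the proof. ∎

**Proof of (a).** We first prove the bound with $\tau(M)$, which we may assume finite. Take $n$ from Lemma D.1 and put $\delta^2=n\epsilon^2$. If $\delta>1/2$ the claim is trivial, so assume $\delta\le1/2$.

Fix $t$. Let $\mathbb P_k$ be the hybrid that follows $M^\star$ until time $t_k=\max\{t-kn,0\}$ and follows $M$ afterwards. Up to time $t$ we have $\mathbb P_0=\mathbb P$, and $\mathbb P_k=\mathbb Q$ once $t_k=0$.

Let $p_k$ be the law of $H_t$ under $\mathbb P_k$, and put $G_k=\sqrt{p_kp_{k+1}}$. Let $\theta_k(h)$ be the distance between the beliefs under $\mathbb P_k$ and $\mathbb P_{k+1}$. Then
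$$\mathbb E\|b_t-\hat b_t\|_{\rm TV}\le\sum_{k:\,t_k>0}\ \sum_hp_0(h)\,\theta_k(h).$$
For each such $k$ we claim
$$\sum_hG_k\theta_k^2\le\delta^2,\qquad\sum_hG_k\theta_k^{1/2}\le2^{-k}\delta^{1/2},\qquad\sum_h\frac{(p_0-G_k)^2}{G_k}\le e^{(k+1)\delta^2}-1.\tag{10}$$

*First bound.* Apply (2) to each pair of beliefs and sum over $h$. By data processing, the sum is at most
$$2\big(1-\mathrm{BC}(\mathbb P_k,\mathbb P_{k+1})\big)\le\mathrm{KL}(\mathbb P_k\|\mathbb P_{k+1})\le n\epsilon^2.$$

*Second bound.* The first bound also holds at time $t_k$. By Hölder's inequality, the sum of $V$ over histories at that time is at most $\delta^{1/2}$. Both hybrids then follow $M$ for $kn$ steps, so Lemma D.1 applies $k$ times.

*Third bound.* By (1) and iterated conditioning, $\mathbb E_{\mathbb P}[d\mathbb P/d\mathbb P_k]\le(1+\epsilon^2)^{kn}$. Data processing gives $\sum_hp_0^2/p_k\le e^{k\delta^2}$, and Cauchy–Schwarz gives $\sum_hp_0^2/G_k\le e^{(k+1)\delta^2}$. Now expand the square and use $\sum_hG_k\le1$.

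Hölder's inequality between the first two bounds in (10) yields $\sum_hG_k\theta_k\le2^{-2k/3}\delta$. The second also implies $\sum_hG_k\theta_k^2\le2^{-k}$. Write $p_0=G_k+(p_0-G_k)$, and apply Cauchy–Schwarz and $e^x-1\le xe^x$ to get
$$\sum_hp_0\theta_k\le\delta\Big(2^{-2k/3}+\sqrt{(k+1)\,e^{(k+1)/4}\,2^{-k}}\Big).$$
The bracket is summable because $e^{1/4}<2$. This proves the bound with $\tau(M)$.

Now suppose $\tau(M^\star)<\infty$ and let $m=768\,\tau(M^\star)$. By (7) and Theorem 4.3, $M^\star$ has $\eta(m)\le1/4$. If $m\epsilon^2>1/128$, the claim is trivial for a large universal $C$. Otherwise, Pinsker's inequality shows that replacing $M^\star$ by $M$ moves each $m$-step law by at most $\sqrt{m\epsilon^2/2}\le1/16$. Each gap then changes by at most $1/4$. Hence $\tau(M)\le m$, and the first bound applies. ∎

For (b) and (c), choose a policy and priors $\nu,\nu'$ with $\operatorname{gap}_m>1/2$ under $M^\star$. By continuity, both priors can be taken to have full support.

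**Proof of (b).** Put $\lambda=2|\mathbb S|/m\le1/2$. Obtain $\tilde P$ and $\tilde\Phi$ by mixing $P$ and $\Phi$ with the uniform distribution, giving the latter weight $\lambda$. Then $M^\star\le(1-\lambda)^{-2}M$, so the $\chi^2$ divergence is at most $(1-\lambda)^{-2}-1\le6\lambda$.

The learned filter forgets its prior, by the argument of Del Moral and Guionnet (2001). Given $H_m$, the states form a Markov chain with kernels proportional to $\tilde P(s'\mid s,a_t)w_t(s')$. The positive weights $w_t$ do not depend on the prior. Since $\lambda/|\mathbb S|\le\tilde P\le1$, every row dominates $(\lambda/|\mathbb S|)\,\bar w_t$. On every history, therefore,
$$\|\hat b^\nu_m-\hat b^{\nu'}_m\|_{\rm TV}\le(1-\lambda/|\mathbb S|)^m\le e^{-2}.$$

In both true laws of $(H_m,s_m)$, replace the conditional law of $s_m$ by $\hat b_m^\nu$. The distance between the resulting laws equals the distance between the laws of $H_m$. By the triangle inequality,
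$$\tfrac12<\operatorname{gap}_m\le\mathbb E_\nu\|b^\nu_m-\hat b_m^\nu\|_{\rm TV}+\mathbb E_{\nu'}\|b^{\nu'}_m-\hat b^{\nu'}_m\|_{\rm TV}+e^{-2}.$$
One of the two expectations exceeds $1/6$. ∎

**Proof of (c).** Given the appended signs, any policy is a policy for the original model. Both distances in the gap are averages over the signs, so $\tau$ is unchanged.

Use the chosen policy, which ignores the signs, and the prior $(\nu+\nu')/2$. Let a fair sign $Z$ select the component of this prior, and put
$$k_t(i,s)=\operatorname{Cov}(\mathbf 1\{s_t=i\},\mathbf 1\{s_m=s\}\mid H_m).$$
These covariances do not depend on the appended signs. Differentiating Bayes' rule gives
$$\partial_\vartheta\hat b_m(s)\big|_{\vartheta=0}=\sum_{t=1}^m\sum_i\xi_t\,f(i)\,k_t(i,s).$$

Given $(s_t,H_t)$, the variable $Z$ is independent of the future, and its conditional mean lies in $[-1,1]$. For every $t\le m$ it follows that
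$$\sum_i|k_t(i,s)|\ge\big|\operatorname{Cov}(Z,\mathbf 1\{s_m=s\}\mid H_m)\big|.$$
Choose $f$ uniformly at random. Apply (3) to the $\xi_t$ and then to the $f(i)$, sum over $s$, and use (6):
$$\mathbb E\,\big\|\partial_\vartheta\hat b_m|_{\vartheta=0}\big\|_1\ge\frac{m}{2\sqrt{m|\mathbb S|}}\operatorname{gap}_m\ge\frac14\sqrt{\frac m{|\mathbb S|}}.$$
Some $f$ attains at least this average. Dividing by two converts the bound to total variation. ∎

**Proof of Corollary 4.6.** The two cases follow from (a), and from (b) with $m$ arbitrarily large.

The final condition says that some triple $(\nu,\nu',\pi)$ has $\operatorname{gap}_m=1$ for all $m$, which implies $\tau=\infty$. Conversely, if $\tau=\infty$, Theorem 4.3 forces $\eta(m)=1$ for all $m$. The space of triples is compact in the product topology, and each gap is continuous. The sets $\{\operatorname{gap}_m=1\}$ are therefore nonempty and closed. They are nested because the gap is nonincreasing, so they have a common point. ∎

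## Appendix E: Proofs of Theorem 5.2 and Corollary 5.3

For one trajectory, put $\mathcal E=\sum_{t<T}\sum_s(b_t-\hat b_t)(s)\,r(s,a_t)$. By Cauchy–Schwarz and Definition 3.1,
$$\mathbb E\,\mathcal E^2\le T\,\mathsf C_TD.\tag{11}$$

**Proof of Theorem 5.2.** Let $X$ be the matrix with rows $\tilde\phi_i^\top$, and let $\Pi$ be the orthogonal projection onto its column space. With labels $y_i$, the gradient at $\mu^\star$ of the average negative log-likelihood is $X^\top(\xi+\beta)/N$, where
$$\xi_i=\sigma(\phi_i^\top\mu^\star)-y_i,\qquad\beta_i=\sigma(\tilde\phi_i^\top\mu^\star)-\sigma(\phi_i^\top\mu^\star).$$
On the constraint set, the Hessian dominates $\rho\tilde\Sigma$. Optimality of $\tilde\mu$ therefore gives
$$\frac\rho2\|\tilde\mu-\mu^\star\|_{\tilde\Sigma}^2\le\frac1N\big|(\xi+\beta)^\top X(\tilde\mu-\mu^\star)\big|\le\frac{\|\Pi(\xi+\beta)\|_2}{\sqrt N}\,\|\tilde\mu-\mu^\star\|_{\tilde\Sigma}.$$

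Given the histories, $\Pi$ and $\beta$ are fixed, and the $\xi_i$ are independent and centered with variance at most $1/4$. Hence
$$\mathbb E\|\Pi(\xi+\beta)\|_2^2\le d/4+\mathbb E\|\beta\|_2^2.$$
The function $\sigma$ is $1/4$-Lipschitz, and $(\phi_i-\tilde\phi_i)^\top\mu^\star$ is the difference of $\mathcal E$ between the two trajectories of pair $i$. So (11) gives $\mathbb E\beta_i^2\le T\mathsf C_TD/4$. Combining these bounds proves the theorem. ∎

**Proof of Corollary 5.3.** Given $H_t$, the action $a_t$ is independent of $s_t$. Hence $\mathbb E\,r(s_t,a_t)=\mathbb E\sum_sb_t(s)r(s,a_t)$. Replacing $\tilde r$ by $r$ costs at most $T\|\tilde r-r\|_\infty$. The remaining difference is $|\mathbb E\,\mathcal E|$, which is at most $T\epsilon\sqrt{\mathsf C_T}$ by (11) and $D\le T\epsilon^2$. The last claim follows by applying the bound to the chosen policy and to an optimal one. ∎
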